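# Symmetric and Asymmetric $k$-center Under Stability, by Farthest-First Traversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Haghtalab and White showed that asymmetric $k$-center can be solved exactly in polynomial time under 3-perturbation resilience, and later under 2-perturbation resilience. We give a short, self-contained proof of the stronger statement. The algorithm is farthest-first traversal with one change: it opens the nearly symmetric point closest to the farthest point. The analysis uses one perturbation and one exchange of centers.

## 1. $k$-center Clustering

A town can afford $k$ fire stations and wants its worst response time to be as short as possible. Formally, $S$ is a set of $n$ points with a metric $d$. For $X\subseteq S$ let

$$d(X,p)=\min_{x\in X}d(x,p),\qquad \operatorname{cost}(X)=\max_{p\in S}d(X,p),\qquad r^*=\min_{|X|=k}\operatorname{cost}(X),$$

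with $d(\emptyset,p)=\infty$. We assume $1\le k<n$, so $r^*>0$.

A set $X$ *induces* a clustering by assigning each point $p$ to a closest center, that is, to some $x\in X$ with $d(x,p)=d(X,p)$. Ties may be broken in any way. A clustering is *optimal* if it is induced by a $k$-set of minimum cost.

**Asymmetric $k$-center.** If the town has one-way streets, $d(p,q)$ may differ from $d(q,p)$. Asymmetric $k$-center (AKC) drops symmetry and keeps the other axioms, including $d(p,q)\le d(p,s)+d(s,q)$. Distances in the objective run from the center to the point.

**Known approximation results.** For symmetric instances, farthest-first traversal gives a 2-approximation, which is best possible unless P = NP [G85]. For AKC there is an $O(\log^* n)$-approximation [V96] and a matching hardness result [C+05].

## 2. Perturbation Resilience

To get past worst-case bounds, Bilu and Linial [BL12] proposed studying instances whose solution survives bounded errors in the data.

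**Definition.** An *$\alpha$-perturbation* of $d$ is a function $d'$ with $d\le d'\le\alpha d$ on all ordered pairs. An instance is *$\alpha$-perturbation resilient* ($\alpha$-PR) if one partition $\mathcal{OPT}$ is the unique optimal clustering under every $\alpha$-perturbation.

Only the partition is required to be stable; the centers may vary. Every 3-PR instance is 2-PR.

We write $\mathcal{OPT}=\{C_1,\dots,C_k\}$ and fix optimal centers $C=\{c_1,\dots,c_k\}$ for $d$, with $c_i\in C_i$. Thus $d(c_i,p)\le r^*$ for all $p\in C_i$.

## 3. Prior Work

Symmetric center-based clustering was solved exactly under 3-PR [ABS12], then under $(1+\sqrt2)$-PR [BL16], and then under 2-PR [AMM17]. For AKC we know of four proofs.

- Balcan, Haghtalab and White [BHW] treat 3-PR. They isolate a set $A$ of nearly symmetric points, show that thresholding separates the clusters within $A$, and attach the remaining points.
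- The same authors [BHW20] reach 2-PR. They cluster $A$ by forming balls and pruning them with two rules, and again attach the remaining points.
- Balcan and White [BW17] modify the algorithm of [V96] with a proximity test and a new marking rule. This also gives guarantees for partly stable instances.
- Chekuri and Gupta [CG18] prove separation properties under 2-PR and deduce that the natural linear program has an integral optimum.

**Our results.** We reprove the main theorem of [BHW] with the constant 2 of [BHW20]. The proof is simpler in two ways.

1. *It finds centers without first finding clusters.* Each greedy step only has to cover one more optimal cluster within distance $2r^*$, and it does not matter what else the step covers. So there is no thresholding, pruning, proximity test or linear program to justify.
2. *It uses one perturbation, the same for all sets of centers.* This perturbation is a monotone function of $d$. It is itself a metric, so the version for metric perturbations needs none of the shortest-path completions of [BW17, CG18].

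Several ingredients are known, and all are proved below. The set $A$ consists of the center-capturing vertices of [V96]. Our two facts are essentially Facts 1 and 3 of [BHW], which also has the ideas of capping stretched distances and exchanging a center. The statement of our lemma combines [BHW20, Theorem 3.1] and [CG18, Lemma 2.1]. Deducing structure from it by exchanging centers appears, for symmetric instances, in [CG18, Section 3]. To our knowledge, the greedy rule and the uniform perturbation are new.

## 4. Asymmetric $k$-center under 2-PR

**Theorem.** *The optimal clustering of a 2-PR instance of AKC, and hence of a 3-PR instance, can be found in $O(n^4)$ time.*

Ordinary farthest-first traversal fails because a point may be far from its own center, and opening it may then serve none of the rest of its cluster. We therefore open only points that can reach back to everything that reaches them:

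$$A_r=\{a\in S:\ d(a,q)\le r\text{ for every }q\text{ with }d(q,a)\le r\},\qquad A=A_{r^*}.$$

Throughout this section the instance is 2-PR.

### 4.1 Properties of the Set $A$

**Fact 1.** *$C\subseteq A$.*

**Fact 2.** *If $p\in C_i$ and $a\in A$ minimizes $d(a,p)$, then $d(a,s)\le 2r^*$ for every $s\in C_i$.*

Both are proved in Section 4.4.

### 4.2 Algorithm

> For each value $r$ taken by $d$ such that $A_r\neq\emptyset$, start with $X_r=\emptyset$ and repeat $k$ times:
>
> 1. Choose $p\in S$ maximizing $d(X_r,p)$.
> 2. Add to $X_r$ a point $a\in A_r$ minimizing $d(a,p)$.
>
> Return a clustering induced by the set $X_r$ of least cost.

**Proof of the Theorem.** The number $r^*$ is a value of $d$, and $A\neq\emptyset$ by Fact 1, so there is a run with $r=r^*$. In that run, call $C_i$ *covered* once $d(X_r,s)\le 2r^*$ for all $s\in C_i$. As long as some cluster is uncovered, the farthest point $p$ lies in an uncovered cluster, and by Fact 2 the round covers that cluster. So $\operatorname{cost}(X_{r^*})\le 2r^*$ after $k$ rounds.

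The cheapest set $X_r$ therefore has at most $k$ points and cost at most $2r^*$. By the lemma below, it induces $\mathcal{OPT}$.

There are at most $n^2$ values of $r$. Each takes $O(n^2)$ time to build $A_r$ and $O(n)$ time per round. ∎

If optimal centers are also wanted, take the best single center of each returned cluster.

### 4.3 A Useful Lemma

**Lemma.** *If $|X|\le k$ and $\operatorname{cost}(X)\le 2r^*$, then $|X|=k$ and every clustering induced by $X$ equals $\mathcal{OPT}$.*

**Proof.** Let $d'=f\circ d$, where

$$f(t)=\begin{cases}2t, & t\le r^*,\\ 2r^*, & r^*\le t\le 2r^*,\\ t, & t\ge 2r^*.\end{cases}$$

Since $t\le f(t)\le 2t$, this is a 2-perturbation. Since $f$ is nondecreasing, a closest center under $d$ is also a closest center under $d'$, and the $d'$-cost of any set $Y$ is $f(\operatorname{cost}(Y))$. Thus every $k$-set has $d'$-cost at least $f(r^*)=2r^*$, and every $k$-set $Y$ with $\operatorname{cost}(Y)\le 2r^*$ is optimal for $d'$. By 2-PR, this settles the case $|X|=k$.

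Suppose $|X|<k$. Extend $X$ to a $k$-set $Y$, which is optimal for $d'$. Choose $p$ with $d(Y,p)\ge r^*$, and then $x\in X$ with $d(x,p)\le 2r^*$. We have

$$r^*\le d(Y,p)\le d(x,p)\le 2r^*,$$

so $x\ne p$ and $d'(x,p)=d'(Y,p)$. Hence $p$ may be assigned to $x$ under $d'$, and the two points share a cluster of $\mathcal{OPT}$. But any $k$-set containing $X\cup\{p\}$ induces $\mathcal{OPT}$ and separates them, a contradiction. ∎

### 4.4 Proof of Facts 1 and 2

Both facts follow from one exchange. For all $p,q\in S$ and all $i$,

$$d(q,c_i)\le r^*\ \text{ and }\ d(q,p)\le d(C,p)\quad\Longrightarrow\quad p\in C_i. \tag{$*$}$$

Indeed, $X=(C\setminus\{c_i\})\cup\{q\}$ has cost at most $2r^*$ by the triangle inequality through $c_i$. By the Lemma it has one point in each optimal cluster, which forces $q\in C_i$. Since $q$ is a closest point of $X$ to $p$, the Lemma puts $p$ in the same cluster.

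**Proof of Fact 1.** Suppose $d(q,c_i)\le r^*$. Taking $p=q$ in $(*)$ gives $q\in C_i$, so $d(c_i,q)\le r^*$. Hence $c_i\in A$. ∎

**Proof of Fact 2.** Let $C_j$ be the cluster of $a$. From $d(c_j,a)\le r^*$ and $a\in A$ we get $d(a,c_j)\le r^*$. Fact 1 gives $d(a,p)\le d(C,p)$. By $(*)$ we have $p\in C_j$, so $j=i$. Thus $d(a,s)\le d(a,c_i)+d(c_i,s)\le 2r^*$ for every $s\in C_i$. ∎

This completes the proof of the Theorem.

## 5. AKC vs. $k$-center

**Symmetric instances.** If $d$ is symmetric, then $A_r=S$ for every $r$, and the algorithm is exactly farthest-first traversal. The perturbation $f\circ d$ is symmetric too. So the symmetric 2-PR result of [BHW] is a special case.

**Metric perturbations.** The weaker assumption of [AMM17] requires stability only under perturbations that obey the triangle inequality. The same proof applies. The ratio $f(t)/t$ is nonincreasing, so $f(s+t)\le f(s)+f(t)$. As $f$ is also nondecreasing, $f\circ d$ obeys the directed triangle inequality.

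**Ties.** As in [BHW20, CG18], uniqueness of the optimal clustering includes all ways of breaking ties. The 3-PR theorem does not depend on this convention. Take a 2-perturbation, an optimal set of centers for it, and any closest-center assignment $\sigma$. Multiply all its distances by $3/2$, except those from $\sigma(p)$ to $p$. The result is a 3-perturbation under which the same centers are optimal and induce $\sigma$ without ties. So 3-PR under any tie-breaking rule implies 2-PR as defined here.

**Lower bounds.** Unless NP = RP, no polynomial-time algorithm solves even symmetric $k$-center under $(2-\varepsilon)$-PR, for any fixed $\varepsilon>0$ [BHW20]. The constant in the Theorem is therefore best possible. We neither use nor reprove this bound.

## 6. Conclusion and Open Questions

One greedy algorithm solves both symmetric and asymmetric $k$-center at the optimal stability threshold. Asymmetry changes only which point is opened in each round. Two questions remain about this approach.

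- Can the search over $r$ be removed, as it can for symmetric instances?
- Can a similar traversal simplify the results of [BHW20] for $(\alpha,\varepsilon)$-PR, where an $\varepsilon$ fraction of the points may change clusters?
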